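# Gap-Independent Sets and Best-of-Both-Worlds Learning with Directed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On an undirected feedback graph, stochastic regret is controlled by a sum of inverse gaps over an independent set. On directed graphs, Rouyer, van der Hoeven, Cesa-Bianchi and Seldin (2022) sum over a *strongly* independent set. This discards every one-way edge and can inflate the bound by a factor of order $K$, the number of arms. We determine which sets are really needed.

Call a set *gap-independent* if the gap of each member exceeds the total gap of the other members it observes. Let $H_{\rm gap}$ be the largest sum of inverse gaps over such a set. We give a polynomial-time algorithm with stochastic regret $O(H_{\rm gap}\ln(KT))$ at every horizon $T$. A robust version has stochastic regret $O(H_{\rm gap}\ln K\ln T)$ and adversarial regret $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number. Neither stochastic bound has an additive term. Lower bounds show that gap-independent sets are necessary, and that robustness can force the factor $\ln K$. As a consequence, ordinary independent sets suffice for directed graphs at a price of exactly $\Theta(\ln\alpha)$.

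## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), the learner repeatedly picks one of $K$ arms, suffers its loss, and sees the losses of its out-neighbours. The graph is often directed: a high bid reveals the outcome of lower bids, and an expensive test reveals the outcome of its preliminary stages.

Against adversarial losses, the directions of the edges hardly matter. For graphs with self-loops and long horizons, the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$, where $\alpha$ is the independence number computed with directions ignored (Alon et al., 2015, 2017).

Against stochastic losses, one wants a bound that accounts for each suboptimality gap $\Delta_i$. For undirected graphs, Lykouris et al. (2020) obtained bounds proportional to
$$H_{\rm ind}=\max_{S\text{ independent}}\ \sum_{i\in S:\,\Delta_i>0}\frac1{\Delta_i}.$$
Rouyer et al. (2022) treated directed graphs and both regimes at once. Their algorithm EXP3.G++ has near-optimal adversarial regret, and the leading term of its stochastic regret is $O(H_{\rm str}\ln^2T)$. Here $H_{\rm str}$ is the same maximum taken over strongly independent sets, in which no two arms observe *each other*.

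Is strong independence necessary, or can directions be ignored here too? Two examples suggest that neither family of sets is the right one.

*The chain.* Let the positive gaps be distinct numbers in $[\Delta,2\Delta)$, and let each arm observe all better arms. Every set is strongly independent, so $H_{\rm str}$ is of order $K/\Delta$. The exploration set of EXP3.G++, computed from the true gaps, contains all $K$ arms. Yet the worst arm provides full information at a cost below $2\Delta$ per round.

*The tree.* Place the suboptimal arms on a complete binary tree with $L$ levels. An arm at depth $d\ge0$ has gap $2^d\Delta$ and observes its ancestors. The optimal arm is isolated. Independent sets of suboptimal arms are antichains, so $H_{\rm ind}=1/\Delta$ by Kraft's inequality. However, observing an arm through its descendants is expensive, and we will show that the regret must be of order $(L/\Delta)\ln T$.

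**Our contribution.** We call a set $S$ of suboptimal arms *gap-independent* if every $j\in S$ satisfies
$$\sum_{i\in S\setminus\{j\}:\ j\text{ observes }i}\Delta_i<\Delta_j .$$
We write $H_{\rm gap}$ for the largest value of $\sum_{i\in S}1/\Delta_i$ over such sets. It equals $H_{\rm ind}$ on undirected graphs, is at most $2/\Delta$ on the chain, and equals $L/\Delta$ on the tree.

**Theorem 1 (Informal).** *On every directed graph with self-loops:*

1. *Algorithm 2 has stochastic regret $O(H_{\rm gap}\ln(KT))$.*
2. *Algorithm 3 has stochastic regret $O(H_{\rm gap}\ln K\ln T)$ and adversarial regret $O\big(\sqrt{\alpha T}(\ln K+\sqrt{\ln T})\big)$.*
3. *Over environments whose gaps are at least given small values, the optimal coefficient of $\ln T$ is of the order of $H_{\rm gap}$, computed on the arms that the optimal arm does not observe.*
4. *$H_{\rm gap}\le(\log_2\alpha+3)H_{\rm ind}$.*

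*The factor in item 4 is tight up to the additive constant, and the factor $\ln K$ in the stochastic bound of item 2 cannot be removed.*

This gives the exact price of stating a bound through ordinary independent sets. In the worst case over graphs with at most $K$ arms and independence number at most $\alpha$, where $\alpha\ge2$ and $K\ge4\alpha^2$, the factor in front of $H_{\rm ind}\ln T$ is:

| | Undirected | Directed |
|---|---|---|
| Stochastic guarantee only | $\Theta(1)$ | $\Theta(\ln\alpha)$ |
| Best of both worlds | $\Theta(\ln K)$ | $\Theta(\ln\alpha\,\ln K)$ |

The main algorithmic idea is to explore with both a fractional dominating set and its dual packing. A later phase explores only for arms that earlier phases left under-observed. Because the earlier packings were actually played, the packings of all phases can be rounded to a single gap-independent set, and no factor is lost in summing over phases.

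### 1.1 Additional Related Work

In the stochastic regime, the bound of Lykouris et al. (2020) for undirected graphs is $O(H_{\rm ind}\ln(KT)\ln T)$. Mehta (2023) replaced the last factor by $\log_2\alpha+3$, and the final summation in our Proposition 1 is of the same kind as his. For directed graphs, Cohen et al. (2016) sum $(\ln T)/\Delta_i$ over the $O(\alpha\ln K)$ smallest gaps, wherever these arms lie in the graph. Their learner, unlike ours, need not know the graph.

The asymptotic regret on a single instance is governed by the value $c^*$ of a linear program (Buccapatnam et al., 2014), which can be much smaller than all the sums above. Marinov et al. (2022) showed that finite-time regret must in general exceed $c^*$ by a factor polynomial in $K$. Our upper bounds hold at every horizon. Our optimality statements concern bounds that do not deteriorate when gaps grow, a property shared by $H_{\rm ind}$, $H_{\rm str}$ and $\alpha/\Delta_{\min}$.

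Other best-of-both-worlds algorithms for graphs are due to Erez and Koren (2021), Kong et al. (2022) and Ito et al. (2022, 2024). For directed graphs, the best bound known to us with a single factor $\ln T$ is that of Dann et al. (2023),
$$O\big(\min\{\tilde\alpha,\alpha\ln K\}\ln K\,\ln T/\Delta_{\min}\big),$$
where $\tilde\alpha$ is the strong independence number. We prove $H_{\rm gap}\le\min\{H_{\rm str},3\alpha/\Delta_{\min}\}$. Our stochastic bound therefore improves on theirs and, for $T\ge K$, on that of Rouyer et al., in each case by a factor that can be of order $K$. On the other hand, our adversarial bound contains a term $\sqrt{\alpha T\ln T}$ that Dann et al. avoid, and we do not treat corruptions. For linear bandits, Zhao and Tan (2026) obtain $O(c^*\ln K\ln T)$ plus an instance-dependent remainder.

We use several known ideas. Phased elimination goes back to Even-Dar et al. (2006). The bound $2\alpha$ on fractional domination is due to Harutyunyan et al. (2018). Testing the stochastic hypothesis, and paying for late detection with negative regret, comes from Bubeck and Slivkins (2012). Intensifying a test only after suspicious observations comes from Auer and Chiang (2016). Our lower bound for robust algorithms combines geometric time windows, as in Auer and Chiang, with a mixture over a clique, as in Chen et al. (2024).

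## 2 Problem Setting and Definitions

**Problem Setting.** The learner knows a directed graph $G=(V,E)$ with $K=|V|\ge2$ and all self-loops. We write $j\to i$ when $(j,i)\in E$. In round $t$ the learner plays $I_t$, suffers $\ell_{t,I_t}\in[0,1]$, and observes $\ell_{t,i}$ whenever $I_t\to i$. For a horizon $T\ge2$, the pseudo-regret is
$$\mathcal R_T=\max_{i\in V}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Big].$$
In the adversarial regime, the losses are an arbitrary sequence fixed in advance. In the stochastic regime, the loss vectors are i.i.d. with means $\mu_i$, there is a unique optimal arm $i^*$, and $\Delta_i=\mu_i-\mu_{i^*}$.

A *gap vector* is a vector $\delta\in[0,1]^V$ with exactly one zero entry $\delta_{i^*}$. Its smallest positive entry is $\delta_{\min}$. We let $\mathcal E(\delta)$ be the class of stochastic environments with optimal arm $i^*$ and $\Delta_i\ge\delta_i$ for all $i$. In the upper bounds the reader may take $\delta=\Delta$. The letter $C$ denotes universal constants, which we have not optimized.

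**Properties of Graphs.** A set is *independent* if no edge joins two of its distinct members. It is *strongly independent* if no two distinct members are joined in both directions. The size of a largest independent set is $\alpha$.

**Definition 1.** *Let $d\in[0,\infty)^V$. A set $S$ is gap-independent for $d$ if*
$$\sum_{i\in S\setminus\{j\}:\,j\to i}d_i<d_j\qquad\text{for all }j\in S.$$

The property is inherited by subsets and is invariant under scaling of $d$.

We define $H_{\rm ind}(\delta)$, $H_{\rm gap}(\delta)$ and $H_{\rm str}(\delta)$ as the maximum of $\sum_{i\in S}1/\delta_i$ over sets $S\subseteq V\setminus\{i^*\}$ that are independent, gap-independent for $\delta$, and strongly independent, respectively. We define $H^\circ_{\rm gap}(\delta)\le H_{\rm gap}(\delta)$ by also requiring that $i^*$ observe no member of $S$.

**Proposition 1.** *For every graph and gap vector,*
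$$H_{\rm ind}\le H_{\rm gap}\le\min\Big\{H_{\rm str},\ \frac{3\alpha}{\delta_{\min}},\ (\log_2\alpha+3)H_{\rm ind}\Big\}.$$
*For every integer $a\ge2$, there is an instance with $\alpha\le a$ and $H^\circ_{\rm gap}=H_{\rm gap}=\lceil\log_2a\rceil H_{\rm ind}$.*

*Proof.* Independent sets of suboptimal arms are gap-independent. In a gap-independent set $S$, each edge between distinct members points to a strictly smaller gap, so $S$ is strongly independent.

Go through $S$ in increasing order of gap. Give each arm the least colour in $\{0,1,\dots\}$ not used by its earlier neighbours, all of which it observes. Each colour class is independent.

An arm of colour $c\ge1$ observes arms of all colours $0,\dots,c-1$. By induction its gap is at least
$$\delta_{\min}\Big(1+\sum_{c'=1}^{c-1}2^{c'-1}\Big)=2^{c-1}\delta_{\min}.$$
So class $0$ contributes at most $\min\{H_{\rm ind},\alpha/\delta_{\min}\}$, and class $c\ge1$ contributes at most $\min\{H_{\rm ind},2^{1-c}\alpha/\delta_{\min}\}$. The remaining two bounds follow, because $1/\delta_{\min}\le H_{\rm ind}$ and $\sum_{r\ge0}\min\{1,\alpha2^{-r}\}\le\log_2\alpha+2$.

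For the last claim, take the tree with $L=\lceil\log_2a\rceil$ levels. Its independence number is $2^{L-1}+1\le a$. The ancestors of an arm at depth $d$ have total gap $(2^d-1)\Delta$, so the whole tree is gap-independent. Each level contributes $1/\Delta$. ∎

## 3 Algorithm

The construction has three parts. Algorithm 1 decides how to explore. Algorithm 2 uses it to eliminate arms. Algorithm 3 runs Algorithm 2 and checks that its conclusions remain true.

For $x\in[0,\infty)^V$, let $o_i(x)=\sum_{j\to i}x_j$. This is the number of observations of $i$ when each arm $j$ is played $x_j$ times.

---
**Algorithm 1: Exploration Allocation (phase $k$)**

**Input:** active set $A_k$, favourite arm $f$, past allocation $x^{k-1}$, with $x^0=0$.

1. Let $g^k$ be the unit vector of $f$ if $f\in A_k$, and $g^k=0$ otherwise.
2. Let $B_k=\{i\in A_k: o_i(x^{k-1}+4^kg^k)<4^k\}$.
3. Find $c^k\ge0$, supported on $A_k$, that minimizes $\|c^k\|_1$ subject to $o_i(c^k)\ge1$ for all $i\in B_k$.
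4. Find $y^k\ge0$, supported on $B_k$, that maximizes $\|y^k\|_1$ subject to $\sum_{i:\,j\to i}y^k_i\le1$ for all $j\in A_k$.

**Output:** $z^k=4^k(g^k+c^k+y^k)$ and $x^k=x^{k-1}+z^k$.

---

The two linear programs are dual, and we write $v_k$ for their common value. The favourite arm serves only to obtain $H^\circ_{\rm gap}$ in the asymptotic bounds.

**Proposition 2.** *Run Algorithm 1 on any sets $A_1\supseteq\dots\supseteq A_m$.*

*(a) The vector $z^k$ is supported on $A_k$, and $o_i(x^k)\ge4^k$ for all $i\in A_k$. Either $z^k=0$ or $4^k\le\|z^k\|_1\le5\alpha4^k$.*

*(b) Suppose that $0<d_i\le2^{-k}$ whenever $i\in B_k$ and $k\le m$. Then some set $S\subseteq B_1\cup\dots\cup B_m$ is gap-independent for $d$ and satisfies*
$$\sum_{k=1}^m2^kv_k\le32\sum_{i\in S}\frac1{d_i}.$$

*Proof.* (a) The first two claims hold by construction, and $v_k\ge1$ if $B_k\ne\emptyset$. The Motzkin–Straus inequality (Appendix A) and the packing constraints give
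$$\frac{v_k^2}{\alpha}\le2\sum_jy^k_j\sum_{i:\,j\to i}y^k_i\le2v_k .$$
So $v_k\le2\alpha$, and $\|z^k\|_1\le4^k(1+4\alpha)$.

(b) Let $Y=\sum_k2^kv_k=\sum_k\sum_{i\in B_k}2^ky_i^k$. Label each pair $(i,k)$ with $i\in B_k$ by the integer $s\ge0$ such that
$$2^{-k-s-1}<d_i\le2^{-k-s}.$$
Since $\sum_{s\ge0}2^{-s-1}=1$, the pairs with some label $s$ contribute $Y_s\ge2^{-s-1}Y$. Keep only these pairs.

Each arm now occurs at most once. Let $U$ be the set of arms that occur. For $i\in U$, let $k_i$ be its phase and put $y_i=y_i^{k_i}\le1$. Call $2^{k_i}$ the weight of $i$, so that $Y_s=\sum_{i\in U}2^{k_i}y_i$. All sums below are over $U$.

If $k\le k_j$, then $j\in A_k$, so the packing constraint of phase $k$ gives
$$\sum_{i:\,j\to i,\ k_i=k}y_i\le1. \tag{1}$$
Every $i\in U$ belongs to $B_{k_i}$, and $x^{k_i-1}\ge\sum_{k<k_i}4^ky^k$. Hence
$$\sum_{j:\,j\to i,\ k_j<k_i}4^{k_j}y_j\le4^{k_i}. \tag{2}$$

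Form a random set $R$ by including each $i\in U$ independently with probability $py_i$, where $p=1/8$. Its expected weight is $pY_s$. We mark two kinds of members.

First, mark $i\in R$ if another $j\in R$ satisfies $j\to i$ and $k_j\ge k_i$. By (1), the expected weight marked in this way is at most
$$p^2\sum_jy_j\sum_{k\le k_j}2^k\le2p^2Y_s .$$

Second, mark $j\in R$ if $\sum_{i\in R:\,j\to i,\,k_i>k_j}2^{k_j-k_i}\ge1/2$. By Markov's inequality and then (2), the expected weight marked in this way is at most
$$2p^2\sum_j2^{k_j}y_j\sum_{i:\,j\to i,\ k_i>k_j}2^{k_j-k_i}y_i
=2p^2\sum_i2^{-k_i}y_i\sum_{j:\,j\to i,\ k_j<k_i}4^{k_j}y_j\le2p^2Y_s .$$

So for some outcome, the set $S$ of unmarked members has weight at least $(p-4p^2)Y_s=Y_s/16$. If $j\in S$, every other member $i$ observed by $j$ has $k_i>k_j$, and
$$\sum_{i\in S\setminus\{j\}:\,j\to i}d_i\le2^{-s}\sum_{i\in S\setminus\{j\}:\,j\to i}2^{-k_i}<2^{-s-k_j-1}<d_j .$$
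Thus $S$ is gap-independent. Finally, $\sum_{i\in S}1/d_i\ge2^sY_s/16\ge Y/32$. ∎

Inequality (2) is the reason for playing the packing $y^k$, which is not needed for coverage.

From now on, let $\lambda=\lceil4\ln(KT)\rceil$.

---
**Algorithm 2: Elimination**

**Pilot:** play the arms cyclically for $\lfloor\sqrt\lambda\rfloor$ rounds. Let $f$ be a played arm of least average loss. Discard these observations and set $A_1=V$.

**For** $k=1,2,\dots$:

1. Compute $z^k$ by Algorithm 1.
2. Play $\lceil\lambda\|z^k\|_1\rceil$ arms drawn independently from $z^k/\|z^k\|_1$ (none if $z^k=0$).
3. For $i\in A_k$, let $\hat\mu_{k,i}$ be the average of its observations in phases $1,\dots,k$, or $0$ if there are none. Let $\hat\mu_k^*=\min_{i\in A_k}\hat\mu_{k,i}$.
4. Set $A_{k+1}=\{i\in A_k:\hat\mu_{k,i}\le\hat\mu_k^*+3\cdot2^{-k}\}$.

---

By Proposition 2(a), $\|x^m\|_1\le7\alpha4^m$, and Algorithm 2 completes phase $m$ within $7\lambda\alpha4^m$ of its own rounds. We call phase $k$ *accurate* if $|\hat\mu_{k,i}-\mu_i|\le2^{-k}$ for all $i\in A_k$.

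**Lemma 1.** *In the stochastic regime, with probability at least $1-1/(2T)$, all phases completed by round $T$ are accurate. If phases $1,\dots,k-1$ are accurate, then $i^*\in A_k$ and $\Delta_i\le10\cdot2^{-k}$ for all $i\in A_k$. The same holds when Algorithm 2 is run inside Algorithm 3.*

The proof is in Appendix C.

To obtain robustness, we replay the allocation $x^m$ at random times during an epoch of length proportional to $4^m$. We call these plays *probes*. Their intensity starts at order $\ln K$ and rises only if some arm looks better than it should. Define
$$t_m=2^{15}\lambda\alpha4^m,\qquad n_m=t_{m+1}-t_m=3t_m,\qquad \bar r=\min\{r\ge1:8^r\ln(eK)\ge\lambda\}.$$
The intensity and tolerance of level $r$ are
$$(b_r,\tau_r)=\begin{cases}\big(2^{12}8^r\ln(eK),\ 2^{-r-5}\big)&\text{if }r<\bar r,\\ \big(2^{12}\lambda,\ 2^{-5}\big)&\text{if }r=\bar r.\end{cases}$$
They satisfy
$$\frac{b_r}{n_m}\le\frac1{24\alpha4^m},\qquad\sum_{r\le\bar r}\Big(\tau_r+\frac1{b_r}\Big)\le\frac18 . \tag{3}$$
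To *switch* means to start a given adversarial algorithm, the *fallback*, and follow it in all remaining rounds.

---
**Algorithm 3: Monitored Elimination**

Run Algorithm 2 in rounds $1,\dots,t_1$.

**For** epochs $m=1,2,\dots$:

1. If Algorithm 2 has not completed phase $m$, switch.
2. Set $u_m=\min_{k\le m}(\hat\mu_k^*+2^{-k})$ and $r=1$. For every arm $i$, set $D_i=0$,
$$k_m(i)=\max\{k\le m:i\in A_k\},\qquad\rho_{m,i}=\max\{0,\ \hat\mu_{k_m(i),i}-2^{-k_m(i)}\}.$$
3. **For** $t=t_m+1,\dots,t_{m+1}$:
   - Probe at most one arm, choosing arm $j$ with probability $b_rx_j^m/n_m$. If there is no probe, let Algorithm 2 play its next round. Algorithm 2 does not see the probes.
   - If a probe observes $i$, add $(\rho_{m,i}-\ell_{t,i})/P_{t,i}$ to $D_i$, where $P_{t,i}=b_ro_i(x^m)/n_m$.
   - *Loss test.* If $\sum_{s=t_m+1}^t(\ell_{s,I_s}-u_m)>11\cdot2^{-m}n_m$, switch.
   - *Arm test.* If $D_i>\tau_r2^{-k_m(i)}n_m$ for some $i$, then level $r$ fails. In that case, switch if $r=\bar r$. If $r<\bar r$, increase $r$ by one and reset every $D_i$ to $0$.

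---

By (3), the probability of a probe is at most $7/24$. By Proposition 2(a),
$$P_{t,i}\ge b_r4^{k_m(i)}/n_m . \tag{4}$$

The algorithms solve $O(\ln T)$ linear programs and never compute $H_{\rm gap}$. Only Algorithm 3 needs $\alpha$. Any integer upper bound may be used in its place, and this affects only the adversarial guarantee.

## 4 Adversarial Analysis

**Theorem 2.** *Suppose that the fallback has pseudo-regret at most $\bar R_n$ in its first $n$ rounds, where $\bar R_n$ is non-decreasing. Against any loss sequence and for all $n\le T$, Algorithm 3 satisfies*
$$\mathcal R_n\le\bar R_n+C\sqrt{\alpha n\ln(KT)} .$$

Dann et al. (2023, Section 5.1) show that Tsallis-INF with exponent $1-1/\log K$ has pseudo-regret $O(\sqrt{\min\{\tilde\alpha,\alpha\ln K\}\,n\ln K})$ on every directed graph with self-loops. Using it as the fallback gives the adversarial bound in Theorem 1.

**Proof sketch.** Until the switch, the tests bound the learner's loss from above and an unbiased estimate of each arm's loss from below. Against an active arm, epoch $m$ costs $O(2^{-m}n_m)$. An eliminated arm is tested with a larger tolerance, but every completed epoch earns enough negative regret against it to pay for the next one. The full proof is in Appendix B.

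## 5 Stochastic Analysis

**Theorem 3.** *For every graph, gap vector $\delta$, environment in $\mathcal E(\delta)$ and horizon $T\ge2$,*
$$\mathcal R_T\le\begin{cases}C\,H_{\rm gap}(\delta)\ln(KT)&\text{for Algorithm 2},\\ C\,H_{\rm gap}(\delta)\ln K\ln T&\text{for Algorithm 3}.\end{cases}$$
*Moreover, as $T\to\infty$ with $G$ and $\delta$ fixed, uniformly over $\mathcal E(\delta)$,*
$$\mathcal R_T\le\begin{cases}\big(C\,H^\circ_{\rm gap}(\delta)+o(1)\big)\ln T&\text{for Algorithm 2},\\ \big(C\,H^\circ_{\rm gap}(\delta)\ln K+o(1)\big)\ln T&\text{for Algorithm 3}.\end{cases}$$

The first two bounds contain no additive term, whereas the bound for EXP3.G++ has one of order at least $K/\Delta_{\min}^2$.

Algorithm 3 can also be run without knowing $T$, by restarting it with horizons $T_j=2^{2^j}$. Over the runs begun by round $T$, we have $\sum_j\ln T_j=O(\ln T)$ and $\sum_j\sqrt{\min\{T_j,T\}}=O(\sqrt T)$. So both of its bounds in Theorem 1 change only by constant factors.

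**Proof sketch.** Lemma 1 and Proposition 2(b) give $\langle\Delta,x^m\rangle=O(H_{\rm gap})$ for every $m$. Elimination plays this allocation $O(\lambda)$ times in total. In each of the $O(\ln T)$ epochs, the probes replay it $O(\ln K)$ times in expectation, because level $r<\bar r$ fails with probability at most $e^{-2^r}$. The full proof is in Appendix D.

## 6 Lower Bounds

For an integer $q\ge2$, let $G^{(q)}$ be obtained from $G$ by replacing each arm other than $i^*$ with $q$ copies that all observe each other. The copies inherit the edges and the gap of the original arm, giving a gap vector $\delta^{(q)}$. A strongly independent set contains at most one copy of each arm. Hence $\alpha$ and all the quantities $H$ are unchanged.

**Theorem 4.** *Let $G$ be any graph and $\delta$ any gap vector with $\sum_i\delta_i\le1/4$. Let $q\ge2$. The following hold for all sufficiently large $T$.*

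*(a) Suppose that an algorithm has $\mathcal R_T\le T^{3/4}$ in every stochastic environment on $G$. Then in some environment of $\mathcal E(\delta)$,*
$$\mathcal R_T\ge\frac1{144}H^\circ_{\rm gap}(\delta)\ln T .$$

*(b) Suppose that an algorithm has $\mathcal R_T\le T^{3/4}$ against every loss sequence on $G^{(q)}$. Then in some environment of $\mathcal E(\delta^{(q)})$,*
$$\mathcal R_T\ge\frac1{4224}H^\circ_{\rm gap}(\delta)\ln q\,\ln T .$$

*For the tree, these environments have exactly the prescribed gaps.*

Algorithm 2 meets the hypothesis of (a) for large $T$. Indeed, by Lemma 1 and Proposition 2(a), its regret is at most
$$1+\sqrt\lambda+\sum_k10\cdot2^{-k}\min\{T,5\lambda\alpha4^k\}=O(\sqrt{\lambda\alpha T}).$$
So Theorems 3 and 4(a) match on every graph. Algorithm 3 meets the hypothesis of (b), and Theorems 3 and 4(b) match on $G^{(q)}$ whenever $q\ge|V|$.

The upper bounds in the table of Section 1 follow from Theorem 3 and Proposition 1. For the lower bounds in the directed column, use the tree with $\lceil\log_2\alpha\rceil$ levels and small $\Delta$, which has at most $2\alpha$ arms, and take $q=\lfloor K/(2\alpha)\rfloor$. For the undirected column, use the tree with one level.

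**Proof sketch.** Take a gap-independent set $S$ that $i^*$ does not observe, and make every other suboptimal arm expensive. Value an observation of $i\in S$ at $\delta_i$. Gap-independence says that no play collects observations worth more than twice its regret. It remains to show that each $i\in S$ needs $\Omega(\delta_i^{-2}\ln T)$ observations in (a), and $\Omega(\delta_i^{-2}\ln q\ln T)$ in (b). The full proof is in Appendix E.

## 7 Conclusion

Strong independence is not needed for gap-dependent bounds on directed graphs, and ordinary independence falls short by a factor $\Theta(\ln\alpha)$. Gap-independent sets give the correct sum, both for stochastic algorithms and, with a factor $\ln K$ that is necessary in general, for robust ones.

Our algorithms need a fixed and known graph. It remains open whether $H_{\rm gap}$ has an analogue for graphs that change over time, and whether the finite-time bound of Theorem 3 is compatible with an adversarial bound free of $\ln T$.

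## Appendix A: Tools

**Motzkin–Straus (1965).** In an undirected graph with independence number $\alpha$, every $y\ge0$ satisfies
$$\sum_iy_i^2+2\sum_{\{i,j\}\text{ adjacent},\ i\ne j}y_iy_j\ge\frac{\|y\|_1^2}{\alpha}.$$

**Ville's inequality.** A non-negative supermartingale started at $1$ ever exceeds $e^h$ with probability at most $e^{-h}$.

**Maximal Azuma–Hoeffding inequality.** Let $X_1,\dots,X_n$ be adapted, with conditional means at most $a$, and let each lie in a predictable interval of length $1$. For $h>0$,
$$\mathbb P\Big[\exists t\le n:\sum_{s\le t}(X_s-a)>h\Big]\le e^{-2h^2/n}.$$

**Bretagnolle–Huber inequality** (Lattimore and Szepesvári, 2020, Theorem 14.2). For every event $F$,
$$\mathbb P[F]+\mathbb Q[F^c]\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}.$$

## Appendix B: Proof of Theorem 2

Fix a comparator $i$. Conditionally on the history up to the switch, the later rounds contribute at most $\bar R_n$. The rounds before epoch $1$ contribute at most
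$$\min\{n,t_1\}\le\sqrt{nt_1}=2\sqrt{2^{15}\lambda\alpha n}.$$

Let $E_m$ be the set of rounds of epoch $m$ that are played by round $n$ and before the fallback takes over. Let $M$ be the last epoch with $E_M\ne\emptyset$. If there is none, all sums below are empty. For $t\in E_m$, put
$$X_t=\frac{\mathbb 1[\text{a probe observes }i\text{ in round }t]}{P_{t,i}}\,(\rho_{m,i}-\ell_{t,i}).$$
The event $\{t\in E_m\}$ and the values $\rho_{m,i}$ and $P_{t,i}>0$ are determined before round $t$. So $X_t$ has conditional mean $\rho_{m,i}-\ell_{t,i}$. The expected regret in the epochs therefore equals the expectation of
$$\sum_{m\le M}\ \sum_{t\in E_m}(\ell_{t,I_t}-u_m)+\sum_{m\le M}Z_m,\qquad Z_m=|E_m|(u_m-\rho_{m,i})+\sum_{t\in E_m}X_t. \tag{5}$$
We bound (5) on every sample path.

The loss test stops its sum within one increment of the threshold. Hence
$$\sum_{t\in E_m}(\ell_{t,I_t}-u_m)\le11\cdot2^{-m}n_m+1\le12\cdot2^{-m}n_m .$$

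By (4), an increment of $D_i$ at level $r$ is at most $2^{-k_m(i)}n_m/b_r$. So $D_i$ ends that level at a value of at most $(\tau_r+1/b_r)2^{-k_m(i)}n_m$. Summing over levels and using (3),
$$\sum_{t\in E_m}X_t\le\tfrac18\,2^{-k_m(i)}n_m .$$

Let $k=k_M(i)$. We consider two ranges of $m$.

*Epochs $m\le k$.* Here $i\in A_m$, so $u_m\le\hat\mu_{m,i}+2^{-m}\le\rho_{m,i}+2\cdot2^{-m}$. Thus $Z_m\le3\cdot2^{-m}n_m$.

*Epochs $k<m\le M$.* Here $i$ was eliminated at the end of phase $k$, so
$$\rho_{m,i}>\hat\mu_k^*+2\cdot2^{-k}\ge u_m+2^{-k}.$$
Thus $Z_m\le2^{-k}(n_m/8-|E_m|)$. If $M=k+1$, this gives $Z_M\le2^{-M}n_M/4$. If $M>k+1$, every epoch $k<m<M$ is complete and has $Z_m\le-\frac78\,2^{-k}n_m$, while $Z_M\le\frac12\,2^{-k}n_{M-1}$. These terms then have a non-positive sum.

In all cases, (5) is at most
$$15\sum_{m\le M}2^{-m}n_m\le90\cdot2^{-M}t_M=90\sqrt{2^{15}\lambda\alpha t_M}\le90\sqrt{2^{15}\lambda\alpha n}.$$
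Adding the three contributions proves the theorem. ∎

## Appendix C: Properties of the Estimates

*Proof of Lemma 1.* Whether Algorithm 2 observes arm $i$ in a round is decided independently of that round's losses. Its successive observations of $i$ are therefore i.i.d. By Hoeffding's inequality and a union bound, the following fails with probability at most $2KTe^{-\lambda}$: for all $i$ and all $N\le T$, the average of the first $N$ observations of $i$ is within $\sqrt{\lambda/(2N)}$ of $\mu_i$.

Let $\xi_s$ indicate that the $s$-th draw of Algorithm 2 observes $i$, and let $\pi_s$ be its conditional mean. Conditionally on the past, $e^{-\xi_s}$ has mean $1-(1-1/e)\pi_s\le e^{-0.63\pi_s}$. By Ville's inequality, except with probability $Ke^{-\lambda/2}$, we have
$$\sum_s\xi_s\ge0.63\sum_s\pi_s-\lambda/2$$
at all times and for all arms.

At the end of phase $k$, every $i\in A_k$ has $\sum_s\pi_s\ge\lambda o_i(x^k)\ge\lambda4^k$. It has therefore been observed at least $0.63\lambda4^k-\lambda/2\ge\lambda4^k/2$ times, and the phase is accurate. The total failure probability is at most
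$$2(KT)^{-3}+K^{-1}T^{-2}\le\frac1{2T}.$$

The second claim is trivial for $k=1$. Suppose that $i^*\in A_k$ and phase $k$ is accurate. Then
$$\hat\mu_{k,i^*}\le\mu_{i^*}+2^{-k}\le\hat\mu_k^*+2\cdot2^{-k},$$
so $i^*\in A_{k+1}$. Every $i\in A_{k+1}$ has $\mu_i\le\hat\mu_k^*+4\cdot2^{-k}\le\mu_{i^*}+5\cdot2^{-k}$. This completes the induction. ∎

## Appendix D: Proof of Theorem 3

### D.1 Control over the Allocation

Let $W=13000\,H^\circ_{\rm gap}(\delta)$ if $f=i^*$, and $W=13000\,H_{\rm gap}(\delta)$ otherwise. We claim that if phases $1,\dots,m-1$ are accurate, then
$$\langle\Delta,x^m\rangle\le\min\{W,\ 100\alpha2^m\}. \tag{6}$$

For the second bound, Lemma 1 and Proposition 2(a) give $\langle\Delta,z^k\rangle\le50\alpha2^k$, and we sum over $k\le m$.

For the first bound, let $k_0\le m$ be the last phase whose active set contains a suboptimal arm. Later phases cost nothing, so Lemma 1 gives
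$$\langle\Delta,x^m\rangle\le20\sum_{k\le k_0}2^kv_k+\Delta_f\sum_{k\le m:\,f\in A_k}4^k. \tag{7}$$
Put $d_i=\max\{\delta_i,\delta_{\min}\}/10$. For $k\le k_0$, every suboptimal $i\in A_k$ has $d_i\le\Delta_i/10\le2^{-k}$. Such an arm exists, so also $d_{i^*}\le2^{-k}$. Proposition 2(b) now gives a set $S\subseteq B_1\cup\dots\cup B_{k_0}$, gap-independent for $d$, with
$$20\sum_{k\le k_0}2^kv_k\le6400\sum_{i\in S}\frac1{\max\{\delta_i,\delta_{\min}\}}. \tag{8}$$

If $f=i^*$, then $f$ is always active, so no $B_k$ contains an arm observed by $i^*$. The sum on the right of (8) is then at most $H^\circ_{\rm gap}(\delta)$, and the last term of (7) vanishes.

If $f\ne i^*$, that sum is at most $H_{\rm gap}(\delta)+1/\delta_{\min}\le2H_{\rm gap}(\delta)$. Moreover, $f\in A_k$ implies $4^k\le100/\Delta_f^2$. So the last term of (7) is at most $134/\Delta_f\le134H_{\rm gap}(\delta)$. This proves (6).

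### D.2 Control over the Elimination

Phase $k$ makes at most $2\lambda\|z^k\|_1$ draws. Conditionally on the history at its start, its expected regret is at most $2\lambda\langle\Delta,z^k\rangle$. By (6), the phases whose predecessors are all accurate contribute at most $2\lambda\,\mathbb E[W]$ in total.

### D.3 Control over the Probes

Condition on a history in which epoch $m$ starts and phases $1,\dots,m$ are complete and accurate. Then $\rho_{m,i}\le\mu_i$ for all $i$, and $u_m\ge\mu_{i^*}$.

*Arm test.* Condition also on the history up to the start of level $r$. Fix an arm $i$, and put
$$k=k_m(i),\qquad P=b_r4^k/n_m,\qquad h=\tau_r2^{-k}n_m,\qquad\theta=\frac{hP}{2n_m}\le P.$$
By (4), each increment $X$ of $D_i$ satisfies $\theta X\le1$. Its conditional mean is $\rho_{m,i}-\mu_i\le0$, and its conditional second moment is at most $1/P$. Since $e^w\le1+w+w^2$ for $w\le1$, the conditional mean of $e^{\theta X}$ is at most $e^{\theta^2/P}$.

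The level lasts at most $n_m$ rounds. By Ville's inequality, $D_i$ exceeds $h$ with probability at most
$$\exp(-\theta h+n_m\theta^2/P)=\exp(-\tau_r^2b_r/4).$$
The quantity $\tau_r^2b_r/4$ equals $2^r\ln(eK)$ for $r<\bar r$, and $\lambda$ for $r=\bar r$. After a union bound over arms, level $r<\bar r$ fails with probability at most $e^{-2^r}$. Level $\bar r$ fails with probability at most $Ke^{-\lambda}$.

*Cost of the probes.* Given that level $r$ is reached, its probes have expected regret at most $b_r\langle\Delta,x^m\rangle\le b_rW$. We have $b_r\le2^{12}8^r\ln(eK)$ for every $r\le\bar r$. So the expected regret of the probes in the epoch is at most
$$2^{12}W\ln(eK)\Big(8+\sum_{r\ge2}8^re^{-2^{r-1}}\Big)\le CW\ln K .$$

*Loss test.* During the epoch, Algorithm 2 plays only arms of $A_{m+1}$, whose gaps are at most $5\cdot2^{-m}$. By (3) and (6), probes add at most $\frac{100}{24}2^{-m}$ to the expected gap of a round. Hence $\ell_{t,I_t}-u_m$ has conditional mean at most $10\cdot2^{-m}$. By the maximal Azuma–Hoeffding inequality, the loss test causes a switch with probability at most $\exp(-2\cdot4^{-m}n_m)\le e^{-\lambda}$.

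*Progress.* Each round goes to Algorithm 2 with probability at least $1/2$. The probability that the epoch ends with fewer than $n_m/4$ such rounds is at most $e^{-n_m/8}\le e^{-\lambda}$. Since $n_m/4\ge7\lambda\alpha4^{m+1}$, that many rounds suffice to complete phase $m+1$. Phase $1$ is always complete by round $t_1$.

There are at most $\log_4T$ epochs. So the probability that a switch occurs while all completed phases are accurate is at most $T(K+2)e^{-\lambda}\le1/(2T)$.

### D.4 Combining the Bounds

An inaccurate phase or a switch has probability at most $1/T$, and so contributes at most $1$ to the regret. The pilot contributes at most $\sqrt\lambda$. Therefore Algorithm 3 satisfies
$$\mathcal R_T\le1+\sqrt\lambda+(2\lambda+C\ln K\ln T)\,\mathbb E[W].$$
Algorithm 2 satisfies the same bound without the term $C\ln K\ln T$.

We have $W\le13000H_{\rm gap}(\delta)$, $H_{\rm gap}(\delta)\ge1$, and $\lambda\le C\ln K\ln T$ for $K,T\ge2$. This gives the finite-time bounds.

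As $T\to\infty$, the number of pilot plays of every arm tends to infinity. By Hoeffding's inequality, $\mathbb P[f\ne i^*]\to0$ uniformly over $\mathcal E(\delta)$. Thus $\mathbb E[W]\le13000H^\circ_{\rm gap}(\delta)+o(1)$. Since $\sqrt\lambda=o(\ln T)$, the asymptotic bounds follow. ∎

## Appendix E: Proof of Theorem 4

Let $S$ attain $H^\circ_{\rm gap}(\delta)$. Define an environment $\nu$ with independent losses as follows:

- arm $i^*$ has constant loss $1/2$;
- each $i\in S$ has Bernoulli losses with mean $1/2+\delta_i$;
- every other arm has constant loss $1$.

In part (b), each copy has independent losses with the law of its original. The environment belongs to $\mathcal E(\delta)$ or $\mathcal E(\delta^{(q)})$, respectively. For the tree, $S$ contains all suboptimal arms, so the gaps are exactly the prescribed ones.

For $i\in S$, let $O_i$ count the rounds in which $i$ is observed. In part (b), all copies of $i$ are observed together.

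Consider $\sum_{i\in S:\,j\to i}\delta_i$ for an arm $j$. It is zero if $j=i^*$, less than $2\delta_j$ if $j\in S$, and at most $1/4$ otherwise. In every case it is at most twice the gap of $j$ in $\nu$. Summing over rounds, the regret in $\nu$ satisfies
$$\mathcal R_T\ge\frac12\sum_{i\in S}\delta_i\,\mathbb E_\nu[O_i]. \tag{9}$$

**Part (a).** Fix $i\in S$, and let $\nu'$ be $\nu$ with the mean of $i$ changed to $1/2-\delta_i$. Let $F$ be the event that $i$ is played at least $T/2$ times. The assumed regret bound gives
$$\mathbb P_\nu[F]+\mathbb P_{\nu'}[F^c]\le4T^{-1/4}/\delta_i .$$
By the chain rule and $\delta_i\le1/4$, the divergence between the two laws of the history is
$$\mathbb E_\nu[O_i]\cdot2\delta_i\ln\frac{1+2\delta_i}{1-2\delta_i}\le9\delta_i^2\,\mathbb E_\nu[O_i].$$
For $T\ge(8/\delta_{\min})^8$, the Bretagnolle–Huber inequality yields
$$\mathbb E_\nu[O_i]\ge\frac{\ln(\delta_iT^{1/4}/8)}{9\delta_i^2}\ge\frac{\ln T}{72\delta_i^2}.$$
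Substituting in (9) proves (a).

**Part (b).** Fix $i\in S$ and a window of rounds $(n,18n]$ with $n\ge T^{7/8}$ and $18n\le T$. Put
$$N=\Big\lfloor\frac{\ln q}{44\delta_i^2}\Big\rfloor .$$
For large $T$, we have $N\le n$ and $T^{3/4}\le\delta_in$. Let $F$ be the event that the copies of $i$ are observed in at most $N$ rounds of the window.

For each copy $a$ of $i$, define a random loss sequence $\nu_a$. It follows $\nu$ up to round $18n$, except that $a$ has mean $1/2-\delta_i$ inside the window. After the window, all losses are zero.

This sequence is drawn independently of the learner, so the assumed bound applies to the expected regret against $a$. That regret is at least $-\delta_in$ before the window. Inside the window, each play of another arm adds at least $\delta_i$ in expectation. On $F$, arm $a$ is played at most $N$ times in the window. Hence
$$T^{3/4}\ge-\delta_in+\delta_i(17n-N)\,\mathbb P_{\nu_a}[F],$$
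which gives $\mathbb P_{\nu_a}[F]\le1/8$.

Generate the observations of the copies of $i$ in the window by reading successive rows of a table with $q$ columns. The event $F$ is determined by the first $N$ rows and by other randomness whose law is the same under $\nu$ and every $\nu_a$.

Let $L_a$ be the likelihood ratio of these $N$ rows under $\nu_a$ relative to $\nu$. It depends only on column $a$. Under $\nu$, the $L_a$ are therefore independent with mean $1$, and
$$\mathbb E_\nu[L_a^2]=\Big(1+\frac{4\delta_i^2}{1/4-\delta_i^2}\Big)^N\le e^{22\delta_i^2N}\le\sqrt q .$$
Their average $\bar L$ has variance at most $(\sqrt q-1)/q\le1/4$. Consequently,
$$\mathbb P_\nu[F]\le\frac1q\sum_a\mathbb P_{\nu_a}[F]+\frac12\mathbb E_\nu|\bar L-1|\le\frac18+\frac14<\frac12 .$$
Under $\nu$, the expected number of observations in the window is thus at least $(N+1)/2\ge\ln q/(88\delta_i^2)$.

Since $8\ln18<24$, there are at least $(\ln T)/24$ disjoint windows of this form when $T$ is large. Therefore
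$$\mathbb E_\nu[O_i]\ge\frac{\ln q\,\ln T}{2112\,\delta_i^2}.$$
Substituting in (9) proves (b). ∎
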